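# The Learning Power of Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a class of languages can be learnt depends on the numbering used as hypothesis space, even if that numbering contains every r.e. set. This paper determines all the forms which this dependence can take on Angluin's learnable indexed families. Four collections of such families consist of exactly the finitely, explanatorily, vacillatorily and behaviourally correctly learnable ones in some universal numbering iff they form an ascending chain of ideals of complexity $\Sigma_3$, $\Sigma_4$, $\Sigma_4$ and $\Sigma_5$, respectively. The construction also gives the exact complexity of optimality in the sense of Jain and Stephan, which requires that every learnable class of r.e. sets can be learnt in the numbering. Optimality is $\Pi_5$-complete for explanatory, vacillatory and consistent learning and $\Sigma^1_1$-complete for confident learning. In particular, it cannot be characterized by finitely many control structures.

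## 1 Introduction

In Gold's model of learning [8], a machine reads a list of the elements of an unknown recursively enumerable (r.e.) language and keeps proposing grammars for it. The grammars are indices in a numbering $A_0, A_1, A_2, \ldots$, called the hypothesis space. The machine learns a class explanatorily if, for each member of the class, its proposals settle on one correct grammar. Three variants are standard. A finite learner has only one attempt. A behaviourally correct learner must be right almost always but need not settle. A vacillatory learner is a behaviourally correct learner which uses only finitely many grammars on each list.

It has long been known that the hypothesis space matters. Angluin [1] characterized the learnable indexed families, that is, the learnable uniformly recursive classes. Lange and Zeugmann [12] compared different hypothesis spaces for them. The dependence persists among the universal numberings, which have a grammar for every possible target. Freivalds, Kinber and Wiehagen [6] showed this for one-one numberings in function learning. Jain and Stephan [10] proved that each explanatorily learnable class of languages can be learnt in some one-one universal numbering. They also found such a numbering in which every learnable class has only finitely many infinite members. Case, Jain and Suraj [5] related learnability to the control structures available in the hypothesis space.

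The closest earlier work is that of Jain and Stephan [11], who call a universal numbering *optimal* if it loses no learnable class. They characterized the effective version of this notion for finite, explanatory, vacillatory and confident learning by the existence of a single recursive or limit-recursive function. For optimality itself they built a series of numberings which separate the criteria from each other and optimality from effective optimality.

Each of these constructions exhibits one way in which a hypothesis space can behave. The question behind them is which behaviours are possible at all. Theorem 6 answers it for the learnable indexed families, for all four criteria at once. The families which can be learnt in a given numbering satisfy a simple closure condition and an arithmetical bound, and *nothing else is required*. For example, there is a universal numbering in which a learnable indexed family can be learnt

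- explanatorily iff almost all of its members are regular;
- vacillatorily iff almost all of its members are context-free;
- behaviourally correctly iff almost all of its members are context-sensitive.

The main difficulty is exactness. The numbering must support infinitely many given families, and yet no learner may be able to combine pieces of infinitely many of them.

Section 5 applies the construction to optimality, with no restriction on the classes to be learnt. Theorem 17 shows that optimality is $\Pi_5$-complete for explanatory, vacillatory and consistent learning. Thus no characterization of the kind found in [11] for effective optimality exists. Theorem 18 shows that optimality for confident learning is $\Sigma^1_1$-complete, although its effective version coincides with that for explanatory learning. These theorems classify hypothesis spaces. The complexity of learnability of classes in a fixed acceptable numbering was determined by Beros [2].

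## 2 Preliminaries

Recursion theoretic notation follows Rogers [16]. A *numbering* is a uniformly r.e. sequence $A = (A_0, A_1, A_2, \ldots)$ of subsets of $\mathbb N$. It is *universal* if every r.e. set occurs in it. The standard acceptable numbering is $W_0, W_1, W_2, \ldots$, and $A_{a,s}$ is the finite part of $A_a$ enumerated within $s$ steps. The halting problem is $K$. The $j$-th partial $K$-recursive function is $\varphi^K_j$ and its domain is $W^K_j$. The symbols $\Sigma_m$ and $\Pi_m$ refer to the arithmetical hierarchy. Tuples are coded by recursive bijections increasing in each argument. For $X \subseteq \mathbb N$, let $[X] = \{W_e : e \in X\}$.

A *text* for $L$ is an infinite sequence $T$ of numbers and pause symbols $\#$ whose content, the set of numbers occurring in it, is $L$. Its prefix of length $n$ is $T[n]$. Fix uniformly recursive texts $T_e$ for the sets $W_e$. A *learner* is a total recursive function on finite sequences. By delaying computations one obtains an effective list $M_0, M_1, M_2, \ldots$ of learners with the following property: for each learner $M$, some $M_k$ converges to the same value as $M$ on every text on which $M$ converges.

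**Definition 1 (Case [4], Gold [8], Osherson and Weinstein [15]).** For $r \le 3$, a learner *$r$-learns* a class $S$ *in* $A$ iff, on every text for every $L \in S$, its sequence of outputs meets the following requirement $(r)$.

- (0) *Finite learning.* Apart from a symbol "?", exactly one index occurs, and it is an $A$-index of $L$.
- (1) *Explanatory learning.* The sequence converges to an $A$-index of $L$.
- (2) *Vacillatory learning.* The sequence has finite range and almost all its terms are $A$-indices of $L$.
- (3) *Behaviourally correct learning.* Almost all terms are $A$-indices of $L$.

Learnability under each criterion implies learnability under the next. If no numbering is mentioned, $W$ is meant. If no criterion is mentioned, explanatory learning is meant.

An explanatory learner $M$ is *confident* [14] if it converges on every text for every subset of $\mathbb N$. It is *consistent* if $\mathrm{content}(\sigma) \subseteq A_{M(\sigma)}$ for all $\sigma$. A universal numbering $A$ is *optimal* for a criterion [11] iff every class learnable under that criterion in $W$ is so learnable in $A$.

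**Definition 2 (Blum and Blum [3], Fulk [7]).** A sequence $\rho$ is *stabilizing* for $M$ on $L$ iff $\mathrm{content}(\rho) \subseteq L$ and $M(\rho\tau) = M(\rho)$ for all $\tau \in (L \cup \{\#\})^*$. The stabilizing sequence with least code, if there is one, is denoted by $\sigma_M(L)$.

**Remark 3.** The following standard facts are used throughout.

(a) Every partial $K$-recursive function has a total recursive approximation which converges to it on its domain.

(b) If $M$ converges on all texts for $L$, then $\sigma_M(L)$ exists [3, 7]. From any text for $L$ one can compute guesses which converge to $\sigma_M(L)$ whenever it exists. The oracle $K$ decides whether $\rho$ is stabilizing for $M$ on $W_e$.

(c) From a text $T$ for $L$ and a sequence converging to an upper bound on an $A$-index of $L$, one can compute a sequence meeting requirement (2) [9]. At time $n$, choose an index $a$ within the current bound for which $A_{a,n}$ and $\mathrm{content}(T[n])$ agree on the longest initial segment of $\{0, \ldots, n\}$. Conversely, the running maximum of a sequence meeting (2) converges to such a bound.

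**Definition 4.** An *indexed family* is a class $\{R_0, R_1, R_2, \ldots\}$ such that $\{\langle n,x\rangle : x \in R_n\}$ is recursive. An index of the characteristic function of this set is a *code* of the family. A collection of indexed families is $\Sigma_m$ iff the set of all codes of its members is $\Sigma_m$.

The *learning power* $\mathcal P_r(A)$ is the collection of those learnable indexed families which are $r$-learnable in $A$.

## 3 Learning Powers and Ideals

**Definition 5.** A class $S$ is *almost contained* in $S'$ iff $S - S'$ has only finitely many infinite members. A collection $\mathcal J$ of learnable indexed families is an *ideal* iff it contains every learnable indexed family which is almost contained in a finite, possibly empty, union of members of $\mathcal J$.

An indexed family is *effectively covered* by $S_1, \ldots, S_m$ iff, for some indexing $R_0, R_1, R_2, \ldots$ of it, there is a recursive $h$ with $R_n \in S_{h(n)}$ for all $n$. A collection of finitely learnable indexed families is an *effective ideal* iff it contains all indexed families with one member and every finitely learnable indexed family which is effectively covered by finitely many members of the collection.

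The following is the main result.

**Theorem 6.** *For collections $\mathcal J_0, \mathcal J_1, \mathcal J_2, \mathcal J_3$ of learnable indexed families, there is a universal numbering $A$ with $\mathcal P_r(A) = \mathcal J_r$ for $r = 0,1,2,3$ iff*

(a) *$\mathcal J_0 \subseteq \mathcal J_1 \subseteq \mathcal J_2 \subseteq \mathcal J_3$;*

(b) *$\mathcal J_0$ is a $\Sigma_3$ effective ideal;*

(c) *$\mathcal J_1$ and $\mathcal J_2$ are $\Sigma_4$ ideals and $\mathcal J_3$ is a $\Sigma_5$ ideal.*

Necessity is proved in this section and sufficiency in the next. Both directions use the familiar connection between learning and translating indices; compare [5, 11].

**Definition 7.** A *$0$-translation* of $X$ into $A$ is a partial recursive $f$ with $A_{f(e)} = W_e$ for all $e \in X$. For $r \ge 1$, an *$r$-translation* is a recursive $f$ such that, for every $e \in X$, the sequence $f(e,0), f(e,1), f(e,2), \ldots$ meets requirement $(r)$ for $W_e$.

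If $A$ is universal, then finitely many exceptional $e$ can always be repaired by a table.

**Proposition 8.** *If $[X]$ is $r$-learnable in $A$, then $X$ has an $r$-translation into $A$. The converse holds for $r = 0$ if $X$ is r.e. and $[X]$ is finitely learnable. It holds for $r \ge 1$ if $X$ is $K$-r.e. and $[X]$ is learnable.*

**Proof.** For the first statement, run the learner on $T_e$.

Now let $f$ be a $0$-translation. For $e \in X$, let $D_e$ be the set of data which a finite learner for $[X]$ reads from $T_e$ before making its conjecture. Then $W_e$ is the only member of $[X]$ containing $D_e$. The new learner waits until it finds an $e \in X$ such that $D_e$ has appeared in the text, and outputs $f(e)$.

Let $r \ge 1$ and let $M$ learn $[X]$. For $L \in [X]$, the sequence $\rho = \sigma_M(L)$ satisfies $W_{M(\rho)} = L$, so it determines $L$ within $[X]$. From $\rho$, the oracle $K$ finds an $e \in X$ with $\sigma_M(W_e) = \rho$, and then $W_e = L$. By Remark 3 one can compute, from a text for $L$, numbers $e_n$ converging to this $e$. The new learner outputs $f(e_n,n)$. □

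Let $p$ be a one-one recursive function with recursive range such that $W_{p(i,n)} = \{x : \varphi_i(\langle n,x\rangle) = 1\}$. Let $G_i$ consist of all $p(i,n)$ such that, for each $m<n$, the values $\varphi_i(\langle m,x\rangle)$ and $\varphi_i(\langle n,x\rangle)$ are defined and different for some $x$. The sets $G_i$ are uniformly r.e. If $i$ is a code, then $G_i$ consists of exactly one index for each member of the coded family.

**Proof of necessity in Theorem 6.** Condition (a) is clear. Let $S = \{R_0, R_1, R_2, \ldots\}$ have code $i$.

Suppose that $r \ge 1$ and that $S$ is learnable and almost contained in $S_1 \cup \ldots \cup S_m$, where each $S_k \in \mathcal P_r(A)$. The family of all finite sets belongs to $\mathcal P_1(A)$, since $K$ finds an $A$-index of any explicitly given finite set. Indexed families with one member also belong to $\mathcal P_1(A)$. So one may assume that $S \subseteq S_1 \cup \ldots \cup S_m$.

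Equality of sets given by decision procedures is $\Pi_1$. Hence there is a $K$-recursive $h$ with $R_n \in S_{h(n)}$. Let $f(p(i,n),s)$ be the output on $T_{p(i,n)}[s]$ of the learner selected by the $s$-th approximation to $h(n)$. This gives an $r$-translation of $G_i$, so $S \in \mathcal P_r(A)$ by Proposition 8. For $r=0$ and an effective cover, $h$ is recursive, and running the selected finite learner gives a $0$-translation. Thus the closure conditions hold.

It remains to count quantifiers; see [2] for similar counts. Being a code, totality and the relation $A_a = W_e$ are all $\Pi_2$. By the proof of Proposition 8 (compare Mukouchi [13]), $S \in \mathcal P_0(A)$ iff there is a recursive sequence of finite sets $D_n \subseteq R_n$ and indices $a_n$ with
$$\forall n,m\,[D_n \subseteq R_m \Rightarrow A_{a_n} = R_m].$$
This is $\Sigma_3$.

The family $S$ is learnable iff some $M$ has, on each $R_n$, a stabilizing sequence and outputs an index of $R_n$ on every such sequence. This is $\Sigma_4$. For given $f$ and $e$, requirements (1) and (2) say that $f(e,\cdot)$ converges or is bounded, respectively, and that every value taken infinitely often is correct. Both are $\Pi_3$. Requirement (3) is $\Sigma_3$. So the statement that a given $K$-r.e. set has an $r$-translation is $\Sigma_4$ for $r = 1,2$ and $\Sigma_5$ for $r=3$. Proposition 8 now gives the bounds in (c). □

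## 4 Numberings with Prescribed Learning Power

The next proposition is the tool which stops learners from combining infinitely many families. It defeats a learner while damaging only finitely many sets. Simply making a set finite would not suffice, as the target might itself be finite and already enumerated. For a numbering $V$ and a finite set $Z$, write $V_Z = \bigcup_{e \in Z} V_e$.

**Proposition 9.** *From an index of a $K$-r.e. collection $Y$ of finite sets one can compute a numbering $V$ such that*

(a) *every $V_e$ is $W_e$ or a finite subset of $W_e$, and $V_e = W_e$ for almost all $e$;*

(b) *if $V_Z = W_Z$ for all $Z \in Y$, then $W_Z$ is finite for all $Z \in Y$.*

**Proof.** As $Y$ is $\Sigma_2$, there are a recursive sequence $Z_0, Z_1, Z_2, \ldots$ of finite sets and an r.e. set $U$ with $Y = \{Z_k : k \notin U\}$. Put $V_e = \bigcup_s W_{e,\tau_s(e)}$, where $\tau_0(e) = 0$ and $\tau_{s+1}$ is defined as follows.

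Say that $k$ *requires attention* at stage $s$ iff $k \le s$, $k \notin U_s$ and
$$\bigcup_{e \in Z_k} W_{e,\max(\tau_s(e),k)} \ne \bigcup_{e \in Z_k} W_{e,s}.$$
If there is such a $k$, take the least and let $\tau_{s+1}(e) = \max(\tau_s(e),k)$ for $e \in Z_k$. In all other cases let $\tau_{s+1}(e) = s$. Thus $\tau_s(e) \le \tau_{s+1}(e) \le s$, and the left union is always contained in the right one.

Suppose that some $k$ requires attention infinitely often, and take the least. Then $Z_k \in Y$. Consider a stage at which $k$ requires attention and from which on no smaller number does. The action at this stage leaves the left union unchanged. By induction, $k$ requires and receives attention at all later stages. So $V_e$ is finite for $e \in Z_k$, $V_e = W_e$ for $e \notin Z_k$, and $V_{Z_k} \ne W_{Z_k}$. Both (a) and (b) hold.

Suppose now that each $k$ requires attention only finitely often. Then $\tau_s(e)$ tends to infinity for every $e$, so $V_e = W_e$. A number $k \notin U$ requires attention at every stage $s>k$ at which the right union grows. Hence $W_{Z_k}$ is finite for all $k \notin U$. □

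Let $\beta(e)$ be one plus the maximum of $0$ and of all outputs and running times of the convergent computations $\varphi^K_j(e)$ with $j \le e$. The graph of $\beta$ is $\Pi_2$: to check $b = \beta(e)$, use $K$ to inspect the computations halting in fewer than $b$ steps, and assert that no other one halts. Furthermore:

$$\text{if $g$ is partial $K$-recursive, then $g(e){\downarrow} \ge \beta(e)$ for only finitely many $e$.} \tag{D}$$

The following theorem is more general than Theorem 6 needs. The classes $[X_i]$ may contain nonrecursive sets, which is important in Section 5.

**Theorem 10.** *Let $X_0, X_1, X_2, \ldots$ be uniformly $K$-r.e. and let $I_0, I_1, I_2, I_3$ be $\Sigma_3$, $\Sigma_4$, $\Sigma_4$ and $\Sigma_5$ sets, respectively. Assume that, for $i \in I_0 \cup \ldots \cup I_3$, no language has infinitely many indices in $X_i$. Assume also that $I_0 = \emptyset$ or that the $X_i$ are uniformly r.e. In either case one can compute from these data a universal numbering $A$ with the following properties.*

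(a) *For $i \in I_r$, the set $X_i$ has an $r$-translation into $A$.*

(b) *For $r \ge 1$, every $S \in \mathcal P_r(A)$ is almost contained in a finite union of classes $[X_i]$ with $i \in I_0 \cup \ldots \cup I_r$.*

(c) *Every $S \in \mathcal P_0(A)$ is effectively covered by finitely many classes $[X_i]$ with $i \in I_0$ and finitely many one-member subfamilies of $S$.*

The construction combines Proposition 9 with three devices which also appear, in other forms, in [11, Proposition 8 and Theorems 10–12]. These are copies which stay finite unless a $\Pi_2$ condition holds, parameters which $K$ cannot find or cannot bound, and Post's simple set construction.

**Proof.** Write
$$i \in I_0 \Leftrightarrow \exists d\, Q_0(i,d), \qquad i \in I_r \Leftrightarrow \exists d\,\forall u\,\exists v\, Q_r(i,d,u,v) \quad (r \ge 1),$$
where $Q_1, Q_2$ are $\Pi_1$ and $Q_0, Q_3$ are $\Pi_2$.

The index $\langle c,e,t\rangle$ is called a *copy* of $e$ in *column* $c$. Column $0$ serves to make $A$ universal and has no type. The columns $c \ge 1$ are identified recursively with the quadruples $(r,i,d,w)$, where $r \le 3$ is the *type* of the column. Such a column is *open* iff $w = \beta(\langle r,i,d\rangle)$. It is *valid* iff it is open and $d$ witnesses $i \in I_r$. Each $i \in I_r$ thus has a valid column of type $r$.

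*Spoilt copies.* For each $j$, search $W_j$ for a copy $\langle c,e,t\rangle$ such that either $c>j$, or $e>j$ and $c$ is not of type $0$. The first copy found, if any, is *spoilt*. The set of spoilt copies is r.e. For fixed $c$ and $e$, only finitely many copies are spoilt. A column of type $0$ contains only finitely many spoilt copies altogether.

*Live copies.* A copy $\langle c,e,t\rangle$ in a column $c = (r,i,d,w)$ with $r \ge 1$ is *ready* iff $e$ enters $X_i$ within $t$ steps of its enumeration relative to $K$ and $\forall u \le e\,\exists v \le t\, Q_r(i,d,u,v)$. A copy $\langle c,e,t\rangle$ is *live* iff one of the following holds:

- $c=0$ and $t$ is least such that $t \ge \beta(e)$ and $\langle 0,e,t\rangle$ is unspoilt;
- $c$ is valid of type $0$ and $e \in X_i$;
- $c$ is open of type $1$ and the copy is ready;
- $c$ is open of type $2$, the copy is ready and there is no $j \le e$ with $\varphi^K_j(e){\downarrow} = \langle c,e,t\rangle$;
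- $c$ is open of type $3$, the copy is ready and $t \ge \beta(e)$.

Being live is $\Pi_2$. So there are uniformly r.e. initial segments $B_a$ of $\mathbb N$ such that $B_a = \mathbb N$ iff $a$ is live. In a column $c$ of type $0$, choose them as follows. Take one initial segment $B^c$ which equals $\mathbb N$ iff $c$ is valid. Let $B_{\langle c,e,t\rangle}$ be $B^c$ if $e \in X_i$ and empty otherwise. In the case $I_0 = \emptyset$, just let these sets be empty.

*The numbering.* Let $V^j$ be given by Proposition 9 for $W^K_j$, read as a collection of finite sets. Define
$$A_{\langle c,e,t\rangle} = \begin{cases} \mathbb N, & \text{if } \langle c,e,t\rangle \text{ is spoilt};\\ W_e \cap B_{\langle c,e,t\rangle} \cap \bigcap_{j<c} V^j_e, & \text{otherwise.}\end{cases}$$
These sets are uniformly r.e. The live copy of $e$ in column $0$ is an index of $W_e$, so $A$ is universal. The following properties follow from the definitions and Proposition 9(a).

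(P1) For fixed $c$ and almost all $e$, every live unspoilt copy of $e$ in $c$ is an index of $W_e$.

(P2) If $A_{\langle c,e,t\rangle}$ is infinite and differs from $\mathbb N$, then the copy is live and $A_{\langle c,e,t\rangle} = W_e$.

(P3) If $c \ge 1$ is not valid, then only finitely many $e$ have a live copy in $c$.

**(a):** Fix a valid column $c = (r,i,d,w)$. It suffices to translate almost all $e \in X_i$, so the exceptions in (P1) can be ignored. If $r=0$, map $e$ to $\langle c,e,0\rangle$.

If $r \ge 1$ and $e \in X_i$, then $\langle c,e,t\rangle$ is ready and unspoilt for almost all $t$. For $r = 1,2$, the oracle $K$ decides this property. For $r=1$, it finds one such copy, and this copy is live. For $r=2$, it finds $e+2$ such copies, at least one of which is live; now apply Remark 3(c). For $r=3$, the function $f(e,s) = \langle c,e,s\rangle$ works.

**(b):** Let $S = \{R_0, R_1, R_2, \ldots\} \in \mathcal P_r(A)$. Since $S - \{\mathbb N\}$ is empty or an indexed family, assume $\mathbb N \notin S$. Fix an $r$-learner for $S$ in $A$ and uniformly recursive texts for the $R_n$. Let $f(n,s)$ be the $s$-th output on the text for $R_n$. Call this value *correct* if it is an $A$-index of $R_n$.

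**Claim 11.** *If $R_n$ is infinite, then only finitely many pairs $(c,e)$ occur in correct values $\langle c,e,t\rangle$ of $f(n,\cdot)$.*

The correct values form an r.e. set, since only finitely many values are incorrect. By (P2) they are live and satisfy $W_e = R_n$. If infinitely many columns occurred, one could enumerate infinitely many points of the graph of $\beta$. If infinitely many $e$ occurred in column $0$, one could compute upper bounds on $\beta(e)$ for infinitely many $e$. Both contradict (D). In an invalid column only finitely many $e$ occur, by (P3). In a valid column the same holds because $X_i$ contains only finitely many indices of $R_n$. This proves the claim.

**Claim 12.** *There is a $j$ such that, whenever $R_n$ is infinite, $f(n,s)$ lies in a column $c \le j$ for infinitely many $s$.*

Let $Y(j)$ be the collection of all finite sets $Z$ for which there is an $n$ such that

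- $W_Z \subseteq R_n$, and
- for almost all $s$, $f(n,s)$ is a copy of some $e \in Z$ in a column $c>j$.

The first condition is $\Pi_1$ because the $R_n$ are uniformly recursive. Hence $Y(j)$ is $K$-r.e., uniformly in $j$. By the recursion theorem, fix $j$ with $W^K_j = Y(j)$.

Let $Z \in Y(j)$ with witness $n$. Some correct value $\langle c,e,t\rangle$ of $f(n,\cdot)$ has $c>j$ and $e \in Z$. It is unspoilt since $R_n \ne \mathbb N$. Therefore
$$R_n = A_{\langle c,e,t\rangle} \subseteq V^j_e \subseteq V^j_Z \subseteq W_Z \subseteq R_n.$$
So $V^j_Z = W_Z$ for all $Z \in Y(j)$. By Proposition 9(b), all these sets are finite.

Now suppose that $R_n$ is infinite and that $f(n,s)$ lies in a column beyond $j$ for almost all $s$. Let $Z$ be the set of all $e$ occurring in correct values. It is finite by Claim 11, and $W_Z = R_n$ by (P2). Then $Z \in Y(j)$ and $W_Z$ is infinite, a contradiction. This proves the claim.

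Let $M$ learn $S$ in $W$. Let $\nu(e)$ be the least $n$ with $\sigma_M(R_n) = \sigma_M(W_e)$. This function is partial $K$-recursive. If $W_e \in S$, then $\nu(e)$ is the least $n$ with $R_n = W_e$.

For each infinite $L \in S$, take the least $n$ with $R_n = L$. By Claim 12, choose a correct value $\langle c,e,t\rangle$ of $f(n,\cdot)$ with $c \le j$; if $r=1$, choose the limit. This copy is live, $W_e = L$ and $\nu(e) = n$. Different $L$ give different $e$. Each of the following cases arises for only finitely many $e$.

- *$c = 0$.* By Claim 11, and since each number has just one live copy in column $0$, the sequence $f(\nu(e),\cdot)$ takes finitely many values in that column. Their maximum is a partial $K$-recursive function of $e$ and is at least $t \ge \beta(e)$. Apply (D).
- *$1 \le c \le j$ and $c$ is not valid.* Apply (P3).
- *$c$ has type $3$ and $r \le 2$.* The maximum of all values of $f(\nu(e),\cdot)$ is a partial $K$-recursive function of $e$ and is at least $\beta(e)$. Apply (D).
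- *$c$ has type $2$ and $r=1$.* The function $e \mapsto \lim_s f(\nu(e),s)$ is $\varphi^K_k$ for some fixed $k$. Its value at $e$ is the chosen live copy, so $e<k$.

Every remaining $L$ belongs to $[X_i]$ for one of the finitely many valid columns $c \le j$ of type at most $r$. This proves (b).

**(c):** Let $S = \{R_0, R_1, R_2, \ldots\} \in \mathcal P_0(A)$, and assume that $S$ has at least two members. Each member has a finite subset contained in no other member. So $S$ is an antichain under inclusion and $\mathbb N \notin S$. Moreover, $\{n : R_n = L\}$ is recursive for each $L \in S$.

The finite learner gives a recursive $f$ with $A_{f(n)} = R_n$. Let $W_j$ be its range. It contains no spoilt copy. Hence each $f(n) = \langle c,e,t\rangle$ has $c \le j$, and has $e \le j$ unless $c$ is of type $0$.

For fixed $c$ and $e$, the unspoilt copies name a chain of sets, and thus at most one member of $S$. The unspoilt copies in an invalid column of type $0$ name subsets of one finite set. By (P1), those in a valid column of type $0$ name only finitely many sets outside the corresponding $[X_i]$. So, apart from finitely many members of $S$, the column of $f(n)$ is valid of type $0$ and specifies a class $[X_i]$ containing $R_n$. The exceptional members can be recognized recursively from $n$. This gives the required effective cover. □

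**Proof of sufficiency in Theorem 6.** Apply Theorem 10 with $X_i = G_i$ and with $I_r$ the set of codes of members of $\mathcal J_r$. Part (a) and Proposition 8 give $\mathcal J_r \subseteq \mathcal P_r(A)$. Parts (b) and (c), together with the inclusions and the closure conditions, give $\mathcal P_r(A) \subseteq \mathcal J_r$. □

The example in the introduction is a case of the next corollary.

**Corollary 13.** *Let $C_1 \subseteq C_2 \subseteq C_3$ be indexed families, not necessarily learnable. There is a universal numbering in which, for $r=1,2,3$, a learnable indexed family is $r$-learnable iff it is almost contained in $C_r$.*

**Proof.** Let $\mathcal J_0$ consist of the finitely learnable indexed families with finitely many members. This is a $\Sigma_3$ effective ideal contained in every ideal. A family $\{R_0, R_1, R_2, \ldots\}$ is almost contained in $C_r$ iff
$$\exists b\,\forall n\,[R_n \text{ is finite} \ \vee\ R_n \in C_r \ \vee\ R_n \in \{R_0, \ldots, R_b\}].$$
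The bracket is $\Sigma_2$. So the learnable indexed families with this property form a $\Sigma_4$ ideal, and Theorem 6 applies. □

In particular, for learnable indexed families $S$ and $S'$, learnability of $S$ implies learnability of $S'$ in every universal numbering iff $S'$ is almost contained in $S$.

For the next two statements, let $L_{k,d} = \{\langle k,d,x\rangle : x \in \mathbb N\}$ and $H_k = \{L_{k,d} : d \in \mathbb N\}$.

**Corollary 14.** *The same collections occur as explanatory and as vacillatory learning powers of universal numberings. Strictly more occur as behaviourally correct learning powers.*

**Proof.** Let $\mathcal J_0$ be as in the previous proof and let $\mathcal O$ be the least ideal, which is $\Sigma_4$. Theorem 6 realizes $(\mathcal J_0, \mathcal J, \mathcal J, \mathcal J)$ for each $\Sigma_4$ ideal $\mathcal J$ and $(\mathcal J_0, \mathcal O, \mathcal O, \mathcal J)$ for each $\Sigma_5$ ideal $\mathcal J$. For a $\Sigma_5$-complete set $P$, the ideal generated by $\{H_k : k \in P\}$ is $\Sigma_5$. It contains $H_k$ iff $k \in P$, so it is not $\Sigma_4$. □

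**Remark 15.** Theorem 6 does not extend to arbitrary learnable classes. Suppose that each $H_k$ is learnt in $A$ by some $M_{d(k)}$. Then $\{L_{k,d(k)} : k \in \mathbb N\}$ is also learnable in $A$: read $d$ from the first datum and simulate $M_d$. This class is not almost contained in any finite union of the $H_k$.

## 5 The Complexity of Optimality

In this section the classes to be learnt are arbitrary classes of r.e. sets. A property of numberings is identified with the set of r.e. indices of the numberings which have it. For a learner $M$, define the $K$-r.e. sets
$$\begin{aligned} E(M) &= \{e : \sigma_M(W_e) \text{ exists and } e = M(\sigma_M(W_e))\},\\ E^+(M) &= \{e : \sigma_M(W_e) \text{ exists and } e \le M(\sigma_M(W_e))\}.\end{aligned}$$
Only finitely many sequences precede a given sequence. Therefore:

$$\text{each $\rho$ is stabilizing for $M$ on $W_e$ for only finitely many $e \in E^+(M)$.} \tag{F}$$

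In particular, no language has infinitely many indices in $E^+(M)$.

**Proposition 16.** *A universal numbering $A$ is*

(a) *optimal for explanatory learning iff $E(M)$ has a $1$-translation into $A$ for every $M$;*

(b) *optimal for confident (consistent) learning iff $E(M)$ has a $1$-translation into $A$ for every confident (consistent) $M$;*

(c) *optimal for vacillatory learning iff $E^+(M)$ has a $2$-translation into $A$ for every $M$.*

*Except in the consistent case, it suffices to consider the learners $M_k$.*

**Proof.** Throughout, $\rho$ denotes the current guess at $\sigma_M(L)$, computed from the first $n$ items of a text for $L$.

First consider necessity. The learner which outputs $M(\rho)$ learns $[E(M)]$, and it is confident if $M$ is. On members of $[E^+(M)]$ it converges to a bound on an index, so this class is vacillatorily learnable. If $M$ is consistent, let the learner output an index of $\mathbb N$ whenever $M(\rho x) \ne M(\rho)$ for some datum $x$ seen. It still learns $[E(M)]$. It is also consistent, since $M(\rho x) = M(\rho)$ implies $x \in W_{M(\rho)}$. In each case, optimality and Proposition 8 give the translation.

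Now consider sufficiency. Let $M$ converge, on every text for every $L \in S$, to an index of $L$, or in case (c) to a bound on an index. Unless consistency is required, $M$ can be taken from the list $M_0, M_1, M_2, \ldots$. Let $f$ be the corresponding translation. The finite set
$$E_\rho = \{e \le M(\rho) : \sigma_M(W_e) = \rho\}$$
is computable from $\rho$ using $K$. If $L \in S$ and $\rho = \sigma_M(L)$, then it contains an index of $L$. In cases (a) and (b), $M(\rho)$ is such an index.

In case (c), $K$ computes a bound on all $f(e,s)$ with $e \in E_\rho$ and $s \in \mathbb N$. By Remark 3, $S$ is vacillatorily learnable in $A$.

In the other cases, fix $u$ with $A_u = \mathbb N$ and let $e = M(\rho)$. The new learner outputs $f(e,n)$ if the $n$-th approximation says that $e \in E_\rho$, and $u$ otherwise. It learns $S$ in $A$. As $e \in E_\rho$ implies $e \in E(M)$, it converges whenever $\rho$ does. So it is confident if $M$ is.

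For consistent $M$, modify this learner as follows. If $M(\rho x) \ne e$ for some datum $x$ seen, output $u$. Otherwise all data seen lie in $W_e$. Search for an $s \ge n$ such that the $s$-th approximation says $e \notin E_\rho$, or the data lie in $A_{f(e,s),s}$. Output $u$ in the first case and $f(e,s)$ in the second. One of the two cases holds for all large $s$, so the learner is total and consistent. On texts for members of $S$ its limit is unchanged. □

**Theorem 17.** *Optimality for explanatory learning, optimality for vacillatory learning and optimality for consistent learning are each $\Pi_5$-complete.*

**Proof.** Universality is $\Pi_4$, and totality and consistency of a learner are $\Pi_2$. The existence of each translation in Proposition 16 is $\Sigma_4$ by the count in Section 3. So the three properties are $\Pi_5$.

Consider a statement $\forall m\, P(y,m)$, where $P$ is $\Sigma_4$. Uniformly in $y$, apply Theorem 10 with
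$$X_k = E^+(M_k), \qquad I_1 = \{k : \forall m \le k\ P(y,m)\}, \qquad I_0 = I_2 = I_3 = \emptyset.$$
If the statement is true, then every $E^+(M_k)$ has a $1$-translation into $A$. By Proposition 16, $A$ is optimal for explanatory and vacillatory learning. By parts (a) and (b) of that proposition, it is then also optimal for consistent learning.

If the statement is false, then $I_1 \subseteq \{0, \ldots, m-1\}$ for some $m$. Let $C_q$ be the indexed family of all sets with exactly $q$ non-elements. It is consistently learnable by conjecturing that the $q$ least unseen numbers are the missing ones. By Theorem 10(b), it suffices to show that some $C_q$ is not almost contained in $\bigcup_{k<m}[X_k]$.

Suppose that all are. Starting from $L_0 = \mathbb N$, construct sets $L_0 \supset L_1 \supset \ldots \supset L_{m+1}$ with $L_q \in C_q$. For $q \ge 1$, also choose distinct numbers $k_q < m$ and sequences $\rho_q$, such that $\rho_q$ is stabilizing for $M_{k_q}$ on $L_q$ and on all later sets.

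Given $L_q$, the following hold for almost all $x \in L_q$. The set $L_q - \{x\}$ contains the contents of $\rho_1, \ldots, \rho_q$, so these sequences remain stabilizing. By (F), it belongs to none of $[X_{k_1}], \ldots, [X_{k_q}]$. By the supposition, it belongs to some $[X_k]$ with $k<m$. Choose such $x$ and $k$, and put $L_{q+1} = L_q - \{x\}$, $k_{q+1} = k$ and $\rho_{q+1} = \sigma_{M_k}(L_{q+1})$.

This yields $m+1$ distinct numbers below $m$, a contradiction. So $A$ is optimal for none of the three criteria. □

Effective optimality is the same for confident and for explanatory learning [11, Theorem 6 and Proposition 26]. Without effectiveness, the two notions are far apart.

**Theorem 18.** *Optimality for confident learning is $\Sigma^1_1$-complete.*

**Proof.** Confidence of $M_k$ is $\Pi^1_1$. By Proposition 16, a universal $A$ is optimal iff, for every $k$, either $M_k$ is not confident or $E(M_k)$ has a $1$-translation. This is $\Sigma^1_1$.

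It is $\Sigma^1_1$-complete to decide whether a recursive linear order $\prec$ on $\mathbb N$ has an infinite descending sequence [16]. Given $\prec$, order the strings in each $\mathbb N^h$ lexicographically by $\prec$. Identify strings with numbers. For each nonempty string $v$, let
$$L_v = \{2x+1 : x \in \mathbb N\} \cup \{2u : |u| = |v| \wedge v \preceq_{\mathrm{lex}} u\}.$$
These infinite, pairwise distinct sets form an indexed family $C$. To learn it, take the length of the first string shown in the text and conjecture $L_v$ for the least string $v$ of that length shown so far. If $\prec$ is a well-order, then this learner is confident.

For $|w|<h$, the *block* $(h,w)$ is the class of all $L_v$ such that $v$ has length $h$ and extends $w$. Its *dimension* is $h-|w|$. Call a finite set $F$ *small* iff, for every $m \ge 1$, there are a block of dimension at least $m$ and sequences $\rho_k$ for $k \in F$ such that each $\rho_k$ is stabilizing for $M_k$ on all members of the block. Smallness is $\Pi_3$, and $\emptyset$ is small.

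Let $F_0 = \emptyset$. Let $F_{k+1} = F_k \cup \{k\}$ if this set is small, and $F_{k+1} = F_k$ otherwise. Then $I_1 = \bigcup_k F_k$ is recursive in $\emptyset'''$ and hence $\Sigma_4$, uniformly in $\prec$. Apply Theorem 10 with this $I_1$, with $X_k = E^+(M_k)$ and with $I_0 = I_2 = I_3 = \emptyset$.

Every finite $F \subseteq I_1$ is small. A block witnessing this has infinitely many members, of which only finitely many lie in $\bigcup_{k \in F}[X_k]$, by (F). By Theorem 10(b), $C$ is not learnable in $A$. So, if $\prec$ is a well-order, then $A$ is not optimal for confident learning.

Now suppose that $a_0 \succ a_1 \succ a_2 \succ \ldots$, and let $M_k$ be confident. Given $m \ge 1$, take a block $(h,w)$ of dimension at least $m+1$ which witnesses the smallness of $F_k$. The blocks $(h,wa_j)$ lie within it and have dimension at least $m$. Every member of the $j$-th of these blocks is a subset of every member of the next.

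Let $L$ be the union of all their members. By confidence, $M_k$ has a stabilizing sequence $\rho$ on $L$. For large $j$, every member of $(h,wa_j)$ lies between $\mathrm{content}(\rho)$ and $L$, so $\rho$ is stabilizing on it. As $m$ was arbitrary, $F_k \cup \{k\}$ is small and $k \in I_1$.

Thus $E(M_k)$ has a $1$-translation into $A$ for every confident $M_k$. By Proposition 16, $A$ is optimal for confident learning. □

An extensional *control structure* [5] is given by an enumeration operator $\Theta$ with set and number arguments. An *instance* of it in $A$ is a function $g$ such that, for all arguments,
$$A_{g(a_1,\ldots,a_m,x)} = \Theta(A_{a_1}, \ldots, A_{a_m}, x).$$

**Corollary 19.** *For explanatory, vacillatory and consistent learning, optimality of a universal numbering is not equivalent to any finite Boolean combination of statements that a control structure has a recursive or a limit-recursive instance. For confident learning, it is not equivalent to any arithmetical condition.*

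**Proof.** Each such statement is $\Sigma_4$. A finite Boolean combination of them, conjoined with universality, is therefore $\Sigma_5$. Now apply Theorems 17 and 18. □

## 6 Open Problems

The numberings constructed above give many indices to the same language.

**Open Problem 20.** *Which ideals are the explanatory learning powers of one-one universal numberings?*

Remark 15 exhibits a closure property which goes beyond Definition 5 once arbitrary classes are admitted.

**Open Problem 21.** *Is there a list of closure properties which describes the learning powers of universal numberings on all learnable classes of r.e. sets?*

## 7 Conclusion

On the learnable indexed families, the possible learning powers of universal numberings are now known exactly. A hypothesis space can express every r.e. language and still impose any bias on its learners, separately for each of the four main criteria. The only constraints are the inclusions between the criteria, the ideal conditions and the arithmetical bounds.

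The same freedom explains the difference between optimality and effective optimality. For explanatory, vacillatory and confident learning, effective optimality amounts to one translation, while optimality amounts to one translation for each learner. The completeness results show that this quantification over learners cannot be removed.
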